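# Learning Perceptron Networks with Bounded Overlap from Examples and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hancock, Golea, and Marchand proved that perceptron networks in which every node has fan-out one are PAC learnable in polynomial time from examples and membership queries. We show that this remains true when a fixed number $k$ of nodes, hidden units or boolean inputs, have arbitrary fan-out. The architecture and the location of these shared nodes are unknown, and the depth, the weights, and the distribution are arbitrary. The algorithm uses $\tilde O(2^k n/\epsilon)$ examples, and its running time is $2^{O(k)}n^k$ times a polynomial of fixed degree. Within the same bounds it learns several kinds of trees of such networks, which may have linearly many shared nodes. If one-way functions exist, an exponent of $o(k)$ would give an $n^{o(k)}$ time algorithm for learning $k$-juntas without queries.

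**Keywords:** Neural networks, PAC learning, overlap, read-once formula, disjoint decomposition, learning with queries

## 1. Introduction

Under standard cryptographic assumptions, general networks of threshold units cannot be learned in polynomial time, even by a learner who may ask for the labels of instances of its own choice (Angluin and Kharitonov, 1995). Hancock, Golea, and Marchand (1994) found a broad exception. They showed that *nonoverlapping* networks, in which no input or hidden unit feeds more than one unit, are PAC learnable with membership queries under every distribution. Their algorithm depends on the fact that each variable reaches the output along a single path, so that the target is monotone once some inputs are reversed. One shared node can destroy this property.

In this paper we ask how much overlap a learner can tolerate. Call a node *shared* if it has more than one outgoing edge. If the only shared nodes are $k$ boolean inputs, one can guess them, clamp them in all $2^k$ ways, and run the earlier algorithm. A shared hidden unit is harder to handle, since the learner can neither observe nor clamp it. The unit must first be located through the network above it, which need not be monotone. We show how to do this with no assumption at all on what lies above the unit.

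The closest other work concerns read-once formulas. Angluin, Hellerstein, and Karpinski (1993) learn them over AND, OR, and NOT. Bshouty, Hancock, and Hellerstein (1995) allow symmetric gates and gates of constant fan-in, and show that the latter can be added to any learnable basis that meets certain technical conditions. They also show that read-twice formulas over their bases are cryptographically hard to learn. For this reason we bound the number of shared nodes rather than their fan-out. Schmitt (1999) proved that nonoverlapping perceptron networks have VC dimension $\Theta(n\log n)$, which leaves little room in the sample bound of Hancock *et al.* We know of no earlier distribution free polynomial time algorithm for networks with unknown architecture, arbitrary weights, and shared hidden units.

Our main result is such an algorithm for networks with any fixed number $k$ of shared nodes. It also learns trees whose pieces each have $k$ shared nodes, provided that every piece below the top shares only its inputs, or has nonnegative weights between its units, or has small integer weights and small fan-out. The case $k=0$ is the class of Hancock *et al.* We keep their method of splitting a sample by valid decompositions, and combine it with a search over branching variables like that of Ehrenfeucht and Haussler (1989). The new ingredient is the routine that finds the decompositions. We also show that the running time must have an exponent linear in $k$, unless juntas are much easier to learn than is now known or one-way functions do not exist.

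Sections 2 and 3 give the definitions and the sample bound. Section 4 replaces networks by a recursively defined class of functions. Section 5 explains how a known subnetwork is split off, and Section 6 treats an unknown architecture. Section 7 contains the main theorem and the lower bound, and Section 8 lists open problems.

## 2. Definitions

Let $X$ be a set of $n$ variables, each ranging over a subset of $\Re$. Some variables are declared *boolean* and range over $\{0,1\}$. All functions take values in $\{0,1\}$. For assignments $a,b$ and $S\subseteq X$, we write $a_S$ for the part of $a$ on $S$, and $a_{S\leftarrow b}$ for the assignment that agrees with $b$ on $S$ and with $a$ elsewhere. A function is *unate* in a variable if it is everywhere nondecreasing in it or everywhere nonincreasing in it.

A *perceptron* tests an inequality $\sum w_ix_i\ge\theta$ or $\sum w_ix_i>\theta$. Zero weights and empty sums are allowed. A *perceptron network* is a directed acyclic graph whose nodes are variables and *units*. Each unit applies a perceptron to its children, the nodes with an edge into it. One unit is the *output*, and every node has a path to it. The *size* of a network is its number of units plus its number of edges.

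A network is *$k$-overlapping* if it has at most $k$ shared nodes and its shared variables are boolean. The other variables may be real valued.

A *tree of networks* is built by starting from one network and repeatedly replacing a boolean variable by the output of a new network over new variables. The networks used are its *pieces*.

**Definition 1.** A *$k$-overlapping tree* is a tree of $k$-overlapping networks in which every piece except the first satisfies one of the following conditions.

1. All its shared nodes are variables of the piece.
2. All edges leaving its units have nonnegative weights.
3. Its variables are boolean, its weights are integers of magnitude at most $w$, and $d$ edges leave its shared nodes, where $(w+1)d\le k$.

Every $k$-overlapping network is such a tree, with one piece. By condition 1, so is every read-once formula over perceptrons and arbitrary boolean gates of fan-in $k$. For $k\ge2$ this includes parity gates of any fan-in.

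A set $U\subseteq X$ is a *module* of $f$, with *inner function* $g$, if
$$f(a)=F\big(g(a_U),\,a_{X-U}\big)\tag{1}$$
for some $F$ and all $a$. A subset of $X$ is *non-trivial* if it is not empty, not $X$, and not a single boolean variable.

**Definition 2.** A function $g$ is *$r$-connected* if, whenever $a\ne b$ and $g(a)=g(b)$, there is a set $S$ of variables on each of which $a$ and $b$ differ, with $1\le|S|\le r$ and $g(a_{S\leftarrow b})=g(a)$.

Thus one can walk from $a$ straight to $b$, at most $r$ variables at a time, without changing $g$. This is an exchange condition of the kind familiar from matroid theory.

## 3. The learning model and sample complexity

We use the PAC model with membership queries (Valiant, 1984). The learner is given $k$, $\epsilon$, $\delta$, and examples $\langle a,f(a)\rangle$ drawn from an unknown distribution. It may ask for $f(a)$ at any $a$. With probability at least $1-\delta$ it must return a hypothesis of error at most $\epsilon$. Our hypotheses are perceptron networks, which for $k>0$ may have more overlap than the target.

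LEMMA 1 (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989). *Let $H$ be a well-behaved class of VC dimension $D$. For any target and distribution, a sample of size $O(\epsilon^{-1}(D\log(2/\epsilon)+\log(2/\delta)))$ suffices to ensure, with probability at least $1-\delta$, that every consistent $h\in H$ has error at most $\epsilon$.*

Being well-behaved is a measurability condition, which perceptron networks satisfy.

LEMMA 2 (Baum and Haussler, 1989). *The perceptron networks on a fixed graph of size at most $L$ induce at most $(em)^L$ dichotomies on any $m\ge L$ points.*

For $L\ge n$ there are $L^{O(L)}$ graphs of size at most $L$. If the networks on all these graphs together shatter $m\ge L$ points, then $2^m\le L^{O(L)}(em)^L$, so $m=O(L\log L)$. Taking $L=24\cdot2^kn$ gives the bound we need.

COROLLARY 1. *For a suitable*
$$m=O\!\left(\frac1\epsilon\left(2^kn\,(k+\log 2n)\log\frac2\epsilon+\log\frac2\delta\right)\right),\tag{2}$$
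*with probability at least $1-\delta$ every network of size at most $24\cdot2^kn$ that is consistent with $m$ random examples has error at most $\epsilon$.*

## 4. Some simplifying reductions

### 4.1. From networks to functions

Our algorithm learns the following larger class, which is easier to reason about.

**Definition 3.** For $k\ge0$, let $\mathcal F_k$ be the smallest class that satisfies these rules.

* (F1) Every perceptron is in $\mathcal F_k$.
* (F2) If $k\ge1$, $y$ is a boolean variable, and the functions $f_{y\leftarrow0}$ and $f_{y\leftarrow1}$ obtained by fixing it are in $\mathcal F_{k-1}$, then $f\in\mathcal F_k$.
* (F3) If $f$ has the form (1), where $F,g\in\mathcal F_k$ and $g$ is $(k+1)$-connected, then $f\in\mathcal F_k$.

A derivation by these rules remains correct when $k$ is increased, so $\mathcal F_{k-1}\subseteq\mathcal F_k$. We first give two sources of connected functions.

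LEMMA 3. *If $r\ge1$ and $g$ is unate in all but at most $r$ variables, then $g$ is $r$-connected.*

**Proof:** By symmetry suppose that $g(a)=g(b)=1$. Let $\Delta\neq\emptyset$ be the set on which $a$ and $b$ differ, and let $Y$ be the set of exceptional variables. If for some $x\in\Delta-Y$ the change from $a_x$ to $b_x$ can never lower $g$, take $S=\{x\}$. Otherwise none of the changes on $\Delta-Y$ can raise $g$, so $g(a_{S\leftarrow b})\ge g(b)=1$ for every $S\supseteq\Delta\cap Y$. Take $S=\Delta\cap Y$ if this is nonempty, and any single variable of $\Delta$ if not. ■

LEMMA 4. *Suppose $g$ is computed by a network with boolean variables and integer weights of magnitude at most $w$, in which $d$ edges leave shared nodes. Then $g$ is $((w+1)d+1)$-connected.*

**Proof:** Let $g(a)=g(b)$, and let $\Delta\ne\emptyset$ be the set on which $a$ and $b$ differ. We may assume that flipping any one variable of $\Delta$ in $a$ changes $g$.

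Cut each edge that leaves a shared node, and give it a new leaf, called a *port*. The units fall into disjoint trees, rooted at the shared units and the output. Let $\sigma$ and $\tau$ be the values carried by the ports at $a$ and at $b$. We write $v(\sigma;a)$ for the value of a tree node $v$ under given port values and variables.

Consider a tree $T$ that contains a variable of $\Delta$. By complementing nodes from the root down, which preserves the magnitudes of the weights, we may assume that its weights are nonnegative and that its root is 1 at $(\sigma;a)$. Call a node *active* if its subtree contains a variable of $\Delta$. Flipping such a variable leaves the ports of $T$ unchanged and must change the root. Hence it takes every node on its path from 1 to 0. It follows that:

* every active node is 1 at $(\sigma;a)$;
* at $(\sigma;a)$, turning off any one active child of a unit turns off the unit. In particular that child has weight at least 1.

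Let $d_v$ be the number of ports in the subtree of $v$. We claim that if $v$ is active and $v(\tau;b)=0$, then $v(\tau;a_{S_v\leftarrow b})=0$ for some set $S_v\subseteq\Delta$ of at most $1+wd_v$ variables in that subtree.

This is clear if $v$ is a variable. If $v$ is a unit, let $\rho$ be the number of its inactive children whose subtrees contain a port, and let $C$ be the set of its active children that are 0 at $(\tau;b)$. Choose $C'\subseteq C$ of size $\min(|C|,1+w\rho)$, and by induction put $S_v=\bigcup_{c\in C'}S_c$. If $C'=C$, no child is larger at $(\tau;a_{S_v\leftarrow b})$ than at $(\tau;b)$, so $v$ is off. Otherwise compare with $(\sigma;a)$. The inactive children have raised the weighted sum by at most $w\rho$. Turning off $w\rho$ members of $C'$ makes up for this, and the remaining member turns off $v$. Finally,
$$|S_v|\le1+w\rho+w\sum_{c\in C'}d_c\le1+wd_v,$$
which proves the claim.

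If the root of $T$ is 0 at $(\tau;b)$, let $S_T$ be the set given by the claim. If it is 1, then it is also 1 at $(\tau;a)$ by monotonicity, and we let $S_T=\emptyset$. We also let $S_T=\emptyset$ for trees that miss $\Delta$. In all cases the root has the same value at $(\tau;a_{S_T\leftarrow b})$ as at $(\tau;b)$.

Let $S$ be the union of the sets $S_T$ and the shared variables in $\Delta$. By induction in topological order, every shared node and the output have the same value at $a_{S\leftarrow b}$ as at $b$. There are at most $d$ shared nodes, so $|S|\le1+d+wd$.

If $S$ were empty, then $\sigma=\tau$, every root would have equal values at $a$ and $b$, and some tree would meet $\Delta$. But in that tree one flip turns the root off, and the remaining flips cannot turn it on again. So $S\ne\emptyset$. ■

LEMMA 5. *Every $k$-overlapping tree computes a function in $\mathcal F_k$.*

**Proof:** Perceptrons are 1-connected by Lemma 3. A nonoverlapping network is built from its output unit by substituting one perceptron at a time, so it is in $\mathcal F_0$.

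We treat $k$-overlapping networks by induction on $k$. If there is a shared node, choose one, $u$, to which no other shared node has a path. The nodes below $u$ form a tree and affect the output only through $u$. Replace this tree and $u$ by a boolean variable $z$, and call the resulting function $F$. Fixing $z$ and absorbing its value into thresholds leaves a $(k-1)$-overlapping network, so $F\in\mathcal F_k$ by (F2). If $u$ is a variable we are done. If it is a unit, it computes a function of $\mathcal F_0$ that is unate in every variable, and Lemma 3 and (F3) apply.

A tree of networks is built by repeated use of (F3), so it remains to see that each added piece is $(k+1)$-connected. Under condition 1 or 2 the piece is unate in each unshared variable, and Lemma 3 applies. Under condition 3, Lemma 4 applies. ■

### 4.2. Restrictions and justifying pairs

A *restriction* of $f$ is obtained by a sequence of operations of two kinds: fixing a variable, and replacing a variable by a new boolean variable that selects between two of its values, possibly equal. A membership oracle for $f$ provides one for each restriction.

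LEMMA 6. *The class $\mathcal F_k$ is closed under restriction. Every $f\in\mathcal F_k$ is a perceptron, or satisfies the premise of (F2), or has a non-trivial module with a $(k+1)$-connected inner function.*

**Proof:** Both operations preserve $r$-connectedness. Indeed, the sets $S$ of Definition 2 use only variables on which the two assignments differ, and a variable that selects between equal values can be changed freely.

We show by induction that restricting or complementing a function never increases the least height of its derivations. This is clear for (F1). For (F2), fixing $y$ selects one branch, replacing $y$ selects two branches to which (F2) applies again, and any other operation is applied to both branches. For (F3), we apply an operation on a variable to whichever of $F$ and $g$ contains it, and we complement $f$ by complementing $F$.

Now take a derivation of $f$ of least height, and suppose it ends with (F3) for a trivial set $U$. If $U=X$, then $f$ is a constant, $g$, or the complement of $g$. If $U$ is empty or a single boolean variable, then $f$ is a restriction of $F$. In either case $f$ has a derivation of smaller height, a contradiction. ■

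A *justifying pair* for $x$ is a pair of assignments $a^0,a^1$ that differ only on $x$ and have $f(a^0)=0$ and $f(a^1)=1$. We obtain these by the standard *pruning* step (Angluin *et al.*, 1993; Hancock *et al.*, 1994). Let $M$ be a sample of size $m$, and let $\alpha$ be the value of $x$ in its first example. If setting $x$ to $\alpha$ changes no label in $M$, we fix $x$ to $\alpha$ in $f$ and delete it from $X$ and $M$. We repeat until no variable can be deleted. This takes $O(n^2m)$ queries, and the failed deletions supply a justifying pair for every remaining variable. A hypothesis consistent with the pruned sample is consistent with the original one.

## 5. Learning with bounded overlap: Known module

Let $x\in W\subseteq X$, and let $a^0,a^1$ be a justifying pair for $x$. We write an assignment as $(u,t)$, where $u$ is its part on $W$ and $t$, the *context*, is its part on $X-W$. Let $p$ be the common context of $a^0$ and $a^1$, and define
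$$f_{\rm in}(u)=f(u,p),\qquad f_{\rm out}(z,t)=f(a^z_W,t)\quad(z\in\{0,1\}).$$
Following Hancock *et al.*, we call the *decomposition* $(x,W)$ *valid* for $M$ if every $b\in M$ satisfies
$$f(b)=f_{\rm out}\big(f_{\rm in}(b_W),\,b_{X-W}\big).\tag{3}$$
We call it non-trivial if $W$ is non-trivial.

LEMMA 7. *If $W$ is a module of $f$, then (3) holds for every $b$.*

**Proof:** Write $f$ as in (1) with $U=W$. The map $F(\cdot,p)$ is a bijection of $\{0,1\}$, since $f(a^0)\ne f(a^1)$. For $z=f_{\rm in}(b_W)$ we have $f(b_W,p)=z=f(a^z_W,p)$. Hence $g(b_W)=g(a^z_W)$, and (3) follows. ■

Whether or not $W$ is a module, $f_{\rm in}$ and $f_{\rm out}$ are restrictions of $f$. So any valid decomposition reduces the fitting of $M$ to two problems whose targets are still in $\mathcal F_k$.

## 6. Learning with bounded overlap: Unknown architecture

### 6.1. Branching and the main routine

The main routine (figure 1) decomposes for as long as it can. When it cannot, Lemma 6 shows that either a perceptron fits or there is a variable to branch on. It uses a subroutine *Find-Decomposition*$(r,f,M)$ with the following property, which we prove in Section 6.2.

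> (P) Given a pruned sample, the subroutine either fails or returns a valid non-trivial decomposition. It does not fail if $f$ has a non-trivial module with an $r$-connected inner function.

**Fit**$(k,f,M)$

1. Prune $f$ and $M$.
2. If linear programming finds a perceptron consistent with $M$, return it.
3. If *Find-Decomposition*$(k+1,f,M)$ returns $(x,W)$:
   * Call *Fit* with parameter $k$ on $f_{\rm in}$ and the points $b_W$, for $b\in M$.
   * Call *Fit* with parameter $k$ on $f_{\rm out}$ and the points $(f_{\rm in}(b_W),b_{X-W})$, for $b\in M$.
   * If either call fails, fail. Otherwise return the second network, with its variable $z$ replaced by the output of the first.
4. If $k\ge1$, do the following for each boolean variable $y$. For $\gamma=0,1$, call *Fit* with parameter $k-1$ on $f_{y\leftarrow\gamma}$ and the examples with $y=\gamma$. If both calls succeed, with results $h_0$ and $h_1$, return $(\neg y\wedge h_0)\vee(y\wedge h_1)$.
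5. Fail.

*Figure 1.* Routine *Fit*.

LEMMA 8. *Assume (P). For any $f$, routine Fit halts, and any network it returns is consistent with $M$. If $f\in\mathcal F_k$, it does not fail.*

**Proof:** Let $\nu$ be $|X|-1$ plus the number of non-boolean variables. Pruning does not increase $\nu$. The two calls of step 3 have $|W|$ and $|X|-|W|+1$ variables, and $z$ is boolean. Since $W$ is non-trivial, their values of $\nu$ satisfy
$$\nu_{\rm in}+\nu_{\rm out}=\nu,\qquad \nu_{\rm in},\nu_{\rm out}\ge1.\tag{4}$$
So the routine halts, and we may use induction on $k$ and then on $\nu$. Consistency is clear in steps 2 and 4, and follows from (3) in step 3.

Let $f\in\mathcal F_k$. By Lemma 6, the pruned target is in $\mathcal F_k$, and so are $f_{\rm in}$ and $f_{\rm out}$ for any decomposition. Thus step 3 succeeds whenever a decomposition is found. If step 4 is reached, the pruned target is not a perceptron, and by (P) it has no non-trivial module with a $(k+1)$-connected inner function. By Lemma 6, $k\ge1$ and some $y$ has both branches in $\mathcal F_{k-1}$. Both calls succeed for this $y$. ■

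LEMMA 9. *On any target with $n\ge1$ variables, Fit$(k,f,M)$ gives rise to at most $4n(6n)^j$ calls with parameter $k-j$. Any network it returns has size at most $24\cdot2^kn$.*

**Proof:** A call and its descendants through step 3 alone form a binary tree. By (4), this tree has at most $\max(\nu,1)<2n$ leaves, and so fewer than $4n$ nodes. Each decomposition adds one to the total number of variables, so the leaves have fewer than $3n$ variables in all. They therefore make fewer than $6n$ calls in step 4. No call has more than $n$ variables, and the first claim follows.

We show by induction that the size is at most $c_k\max(\nu,1)$, where $c_k=12\cdot2^k-9$. A perceptron has size at most $\nu+2\le3\max(\nu,1)$. In step 3 the sizes add, because the first network is included only once however often $z$ is used, and (4) applies. Step 4 adds three units and six edges to two networks, and $2c_{k-1}+9=c_k$. ■

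### 6.2. Finding valid decompositions

We grow a small set toward a module that contains it. Suppose that $W$ lies in an unknown module $U$ and that an example $b$ violates (3). We want a new variable that is certain to be in $U$.

Let $p$ be as in Section 5, let $q=b_{X-W}$, and put
$$u_1=b_W,\qquad z=f(u_1,p),\qquad u_2=a^z_W,\qquad u_3=a^{1-z}_W.$$
The *trace* of a context $t$ is the triple $(f(u_1,t),f(u_2,t),f(u_3,t))$. A triple has *type A* if it is 001 or 110, and *type B* if its first two entries differ. All other triples are constant. Complementing a triple preserves its type. The trace of $p$ has type A, and the violation of (3) says that the trace of $q$ has type B.

A *move* is a nonempty set $S$ of at most $r$ variables, on each of which the current $p$ differs from $q$. We write $p^S$ for $p_{S\leftarrow q}$. Routine *Grow* (figure 2) walks from $p$ toward $q$ until every move makes the trace constant. It then plays the moves that force 0 against those that force 1. A move that acts outside $U$ overrides any move inside $U$, so the routine always discards the winner and keeps the loser.

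**Grow**$(r,x,W,b)$

1. While some move $S$ gives $p^S$ a non-constant trace, choose such a move of least size. If the trace has type B, return $S$. Otherwise replace $p$ by $p^S$.
2. For each move $S$, let its *color* $\chi(S)$ be the constant value of the trace of $p^S$.
3. For each $i\in\{2,3\}$ and $j\in\{1,2\}$:
   * (a) Set $u=u_i$. While there is a nonempty set $R\subseteq W$ of at most $r$ variables, on each of which $u$ and $u_j$ differ, with $f(u_{R\leftarrow u_j},p)=f(u,p)$, replace $u$ by $u_{R\leftarrow u_j}$.
   * (b) If some move $S$ and some $R\subseteq W$ with $|R|+|S|\le r$ have $f(u_{R\leftarrow u_j},p^S)\ne\chi(S)$, return $S$.
4. Make one list of the moves of color 0 and one of the moves of color 1. If either is empty, fail. Otherwise repeat the following round.
   * Let $S_0,S_1$ be the heads of the two lists, and let $\gamma=f(u_1,p^{S_0\cup S_1})$. Delete $S_\gamma$. If its list is now empty, return $S_{1-\gamma}$.

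*Figure 2.* Subroutine *Grow*.

LEMMA 10. *For any $f$, routine Grow makes $O(n^{r+1})$ queries, and either fails or returns a nonempty subset of $X-W$. If $W\subseteq U$, where $U$ is a module with an $r$-connected inner function, then it returns a nonempty subset of $U-W$.*

**Proof:** There are at most $n^r$ nonempty sets of at most $r$ variables. Each pass through a while loop reduces the number of variables on which two assignments differ, so each such loop makes at most $n$ passes. Step 4 has at most $n^r$ rounds. This gives the first claim.

Write $f$ as in (1), with no assumption on $F$. For a context $t$, let $F_t=F(\cdot,t_{X-U})$, and let $g(u,t)$ be the value of $g$ on the part of $(u,t)$ in $U$. Call $(g(u_1,t),g(u_2,t),g(u_3,t))$ the *inner trace* of $t$. The trace is the image of the inner trace under $F_t$. If the trace is not constant, then $F_t$ is a bijection and the two triples have the same type. Throughout the routine the trace of $p$ has type A, so $F_p$ is a bijection. Call a move *inside* if it is contained in $U$.

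*Step 1 returns only inside moves.* Suppose the trace of $p^S$ has type B. The context $p^{S\cap U}$ has the same inner trace as $p^S$, and it agrees with $p$ outside $U$. So its trace has type B as well. In particular $S\cap U$ is nonempty, and is a move. Since $S$ has least size, $S=S\cap U$.

*After step 1, a move that is not inside determines $f$.* More precisely, for such a move $S$,
$$f(u,p^{S\cup S'})=\chi(S)\quad\text{for every }u\text{ and every }S'\subseteq U-W.\tag{5}$$
To see this, note that $S-U$ is a move, so $t=p^{S-U}$ has a constant trace. Its inner trace is that of $p$, and contains both 0 and 1. Hence $F_t$ is constant. Every $p^{S\cup S'}$ agrees with $t$ outside $U$, so the left side of (5) equals this constant. Taking $u=u_1$ and $S'=\emptyset$ shows that the constant is $\chi(S)$. By (5), step 3 returns only inside moves.

*If step 4 is reached, each color has an inside move.* Fix a color $\gamma$. As the trace of $p$ has type A, there is an $i\in\{2,3\}$ with $f(u_i,p)=\gamma$. As the inner trace of $q$ has type B, there is a $j\in\{1,2\}$ with $g(u_j,q)=g(u_i,p)$. Let $u$ be the result of step 3(a) for this $i$ and $j$. Then $f(u,p)=\gamma$, and since $F_p$ is a bijection,
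$$g(u,p)=g(u_i,p)=g(u_j,q).$$
The contexts $p$ and $q$ have different inner traces, so they differ on $U-W$. We may thus apply Definition 2 to the parts of $(u,p)$ and $(u_j,q)$ in $U$. It gives sets $R\subseteq W$ and $S\subseteq U-W$ of differing variables, with $1\le|R|+|S|\le r$, such that $g(u_{R\leftarrow u_j},p^S)=g(u,p)$. Nothing outside $U$ has changed, so $f(u_{R\leftarrow u_j},p^S)=\gamma$. If $S$ were empty, the loop of step 3(a) would not have stopped. So $S$ is an inside move, and $\chi(S)=\gamma$ because step 3(b) did not return.

*Step 4 returns an inside move.* Both lists are nonempty. If exactly one head is inside, (5) shows that the other head is deleted. So whenever an inside move takes part in a round, the survivor of that round is inside. The survivor takes part in the next round, and hence all later survivors are inside too. The list that becomes empty contained an inside move, which took part in some round. The last survivor is therefore inside. ■

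**Find-Decomposition**$(r,f,M)$

1. For each non-trivial set $W$ of one or two variables, choose $x\in W$ and do the following.
   * While $W\ne X$ and some $b\in M$ violates (3), add *Grow*$(r,x,W,b)$ to $W$. If *Grow* fails, go on to the next starting set.
   * If $W\ne X$, return $(x,W)$.
2. Fail.

*Figure 3.* Subroutine *Find-Decomposition*.

LEMMA 11. *Find-Decomposition has property (P), and makes $O(n^3(m+n^{r+1}))$ queries on a sample of size $m$.*

**Proof:** Anything returned is valid and non-trivial by construction. Let $U$ be a non-trivial module with an $r$-connected inner function. It contains one of the starting sets. From that start, Lemma 10 shows that *Grow* never fails and that $W$ increases strictly within $U$. By Lemma 7 the loop stops at the latest when $W=U$, and $U\ne X$.

There are at most $n^2$ starting sets, with at most $n$ passes for each. A pass uses $O(m)$ queries to test (3), and at most one call to *Grow*. ■

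## 7. Main theorem and analysis

As in Hancock *et al.*, we let $s$ bound the number of bits of precision in the examples. It enters through linear programming.

THEOREM 1. *The class $\mathcal F_k$ is PAC learnable from examples and membership queries, under every distribution, in time*
$$2^{O(k)}\,n^k\cdot{\rm poly}\big(n,1/\epsilon,\log(1/\delta),s\big),$$
*where the polynomial does not depend on $k$. In particular this holds for all $k$-overlapping perceptron networks and all $k$-overlapping trees. The algorithm uses the number $m$ of examples given in (2), makes $O(6^kn^{k+4}(m+n^2))$ queries, and returns a perceptron network of size at most $24\cdot2^kn$.*

**Proof:** Draw $m$ examples and call *Fit*. By Lemmas 8, 9, and 11, it returns a consistent network of the stated size. Corollary 1 bounds the error, and Lemma 5 gives the statement about networks and trees.

A call with parameter $k-j$ makes $O(n^3m+n^{k-j+5})$ queries of its own, including those for pruning. By Lemma 9 the total is
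$$\sum_{j=0}^k4n(6n)^j\cdot O\big(n^3m+n^{k-j+5}\big)=O\big(6^kn^{k+4}(m+n^2)\big).$$
Each query carries polynomial overhead. Each call also solves one linear program, with at most $n+1$ unknowns and $m$ constraints, in polynomial time (Karmarkar, 1984). ■

The bounds do not depend on the number of units of the target or on its weights. Every query gives each variable a value that it takes in the sample. For $k=0$ the hypothesis is nonoverlapping and the sample size has the same order as that of Hancock *et al.*, although their algorithm makes fewer queries in that case.

### 7.1. The dependence on $k$

A *$k$-junta* is a function on $\{0,1\}^n$ that depends on at most $k$ variables. Membership queries make juntas easy to learn, so one might hope that they also remove the factor $n^k$ above. The next theorem shows that a single perceptron can make the queries useless. It uses the signature method of Angluin and Kharitonov (1995), together with the standard way of packing several equations into one that appears in reductions to subset sum.

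THEOREM 2. *Assume there are one-way functions secure against polynomial size circuits. Let $k=k(n)$ be nondecreasing, and let $\alpha\ge1$ be a constant. Suppose that $k$-overlapping networks with boolean inputs and one hidden layer can be learned from examples and membership queries in time $O(n^\alpha)$, for $\epsilon=\delta=1/100$ and with arbitrary circuits as hypotheses. Then $k$-juntas can be learned from examples alone, under every distribution, in time $O(n^{\alpha+2})$ for $\epsilon=1/10$ and $\delta=1/5$.*

**Proof:** The assumption yields a signature scheme with stateless signing and deterministic verification, which accepts all genuine signatures and which polynomial size circuits cannot forge under chosen message attack (Rompel, 1990; Goldreich, 2004, Section 6.4). Choose $c\ge1$ so that, for security parameter $\lambda$ and messages of $2\lambda$ bits, running its algorithms or building circuits for them takes time at most $\lambda^c$. Put $\lambda=\lceil n^\eta\rceil$, where $\eta>0$ and $c\eta(\alpha+1)<1$. We may assume that $n$ is large.

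Generate a pair of keys. To encode $z\in\{0,1\}^n$, choose a random tag $T\in\{0,1\}^\lambda$ and sign each message $(T,i,z_i)$. A circuit of $O(n\lambda^c)$ NAND gates checks all $n$ signatures. For a gate with inputs $v',v''$ and output $v$, introduce a slack bit $\xi$ and the equation
$$v'+v''+2v-\xi-2=0.$$
It has a boolean solution $\xi$ exactly when $v={\rm NAND}(v',v'')$. Add the equation $v_{\rm out}-1=0$. The encoding $E(z)$ lists $z$, the tag, the signatures, the gate values, and the slack bits. It has $N=O(n\lambda^c)$ bits.

Let $e_0,e_1,\dots$ be the left sides of the equations, and put $\Lambda=\sum_j4^je_j$. On boolean points the $e_j$ are integers of magnitude at most 3. So $\Lambda=0$ only if all the equations hold, and otherwise $\Lambda$ has the sign of the last nonzero $e_j$. For the unknown junta $J$, define $f$ on $\{0,1\}^N$ by
$$f(x)=1\iff\Lambda(x)+J(z)\ge1,$$
where $z$ is the first part of $x$. The function $J$ is a sum of mutually exclusive conjunctions of its relevant variables and their negations. Using these conjunctions as hidden units, we see that $f$ is a network with one hidden layer, in which only the relevant variables of $J$ are shared.

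Run the assumed learner on $f$. Turn each example $\langle z,J(z)\rangle$ into $\langle E(z),J(z)\rangle$. Answer a query $x$ with 1 if $\Lambda(x)>0$, and with 0 if $\Lambda(x)<0$. If $\Lambda(x)=0$ and its part $z$ has occurred in an example, answer with the known label. Otherwise abort. All answers given are correct.

Except with probability $o(1)$, the examples have distinct tags. In that case a query that causes an abort shares its tag $T$ with at most one example, and differs from that example in some $z_i$. It therefore contains a valid signature of a message $(T,i,z_i)$ that was never signed. The simulation takes time polynomial in $\lambda$. Its junta examples are independent of the keys and can be wired into a forging circuit. So it aborts with probability $o(1)$.

Given the learner's hypothesis $h$, fix the coins of $E$ at random and return $z\mapsto h(E(z))$. If $h$ has error at most $1/100$, then by Markov's inequality this function has error at most $1/10$ with probability at least $9/10$. The total failure probability is at most $1/100+1/10+o(1)<1/5$. Each oracle call is simulated in time $\tilde O(n\lambda^c)$, so the total time is $\tilde O((n\lambda^c)^{\alpha+1})=O(n^{\alpha+2})$. ■

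Even under the uniform distribution, the fastest known algorithm for $k$-juntas takes time about $n^{0.6k}$ (Valiant, 2015). By Theorem 2, an exponent $o(k)$ in Theorem 1 would improve this to $n^{o(k)}$ under all distributions. Further evidence comes from Vardi (2026, Theorem 3.1). Assuming that Learning with Errors has no subexponential time algorithm, he shows that $k(n)$-juntas are not learnable in polynomial time for any efficiently computable $k(n)=\omega(\log\log n\,\log\log\log n)$.

## 8. Conclusion

Polynomial time learning of perceptron networks does not require the absence of overlap. Each shared node costs a factor $O(n)$ in the running time, and for trees of networks this price is paid according to the overlap in one piece rather than the total. Some polynomial factor per shared node is necessary if one-way functions exist and juntas require time $n^{\Omega(k)}$. The main tool is Lemma 10, which locates a connected subnetwork below an arbitrary function.

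Three questions remain open. The first is whether shared inputs may be real valued. Lemmas 3 and 10 allow this, but the branching step does not. The second is whether the hypothesis can be made $k$-overlapping itself. The third is whether the conditions of Definition 1 can be dropped. With two shared nodes, mixed signs, and a large weight, a piece can compare $y$ with the unit $x_1+\dots+x_t-(t-1)y\ge1$, and so test whether $x_1=\dots=x_t=y$. This function is not $t$-connected. Theorem 1 covers networks containing a bounded number of such pieces, but our method does not cover trees of arbitrarily many.
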